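# Generalized Linear Bandits on the Sphere: The Exact Regret Rate of Explore-then-Commit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generalized linear bandits whose arms form the unit sphere of $\mathbb R^d$. The link is nondecreasing and Lipschitz at its maximum, and its slope has no lower bound. Zimmert conjectured that Explore-then-Commit has regret $\tilde O(T^{(d+1)/(d+3)})$ for a known Lipschitz link. We prove this for $d\ge3$ and refute it for $d=2$. More precisely, with unit Lipschitz constant and noise level, the best worst-case expected regret of Explore-then-Commit is, up to constants independent of $d$ and $T$,

$$T^{7/11}\quad(d=2),\qquad\qquad T^{\frac{d+1}{d+3}}(\log T)^{\frac{2}{d+3}}\quad(d\ge3).$$

The upper bound does not use the link. The lower bound holds for a known link, any non-adaptive exploration and any stopping rule. For $d=2$, a second exploration stage restores the minimax exponent $3/5$.

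## 1 Model and earlier work

Let $d\ge2$ and $T\ge3$, and let $\mathbb S$ be the unit sphere of $\mathbb R^d$. In round $t$ the agent picks $x_t\in\mathbb S$ and observes

$$R_t=\mu(x_t^\top\theta_*)+\eta_t .$$

The parameter $\theta_*\in\mathbb S$ is unknown, and $\eta_t$ is 1-subgaussian given the past and $x_t$. The link lies in

$$\mathcal M=\{\mu:[-1,1]\to\mathbb R\ \text{ nondecreasing},\ \ \mu(1)-\mu(u)\le 1-u\ \text{ for all }u\}.$$

Such a link may have flat pieces and jumps. Write $\mathcal M_{\rm Lip}$ for the 1-Lipschitz members of $\mathcal M$. The gap of an arm and the regret are

$$\gamma(x)=\mu(1)-\mu(x^\top\theta_*)\le\min\{2,\tfrac12\angle(x,\theta_*)^2\},\qquad \mathrm{Reg}(T)=\sum_{t\le T}\gamma(x_t).$$

An *Explore-then-Commit* (ETC) algorithm follows a possibly random sequence $z_1,z_2,\dots\in\mathbb S$ that is generated without looking at rewards. It stops at a time $\tau$, which may depend on the rewards, and then plays a single arm of its choice until round $T$. Define

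$$r_d(T)=\begin{cases}T^{7/11},&d=2,\\ T^{\frac{d+1}{d+3}}(\log T)^{\frac2{d+3}},&d\ge3.\end{cases}$$

Theorems 2 and 3 show that $r_d(T)$ is the optimal rate of ETC. The letters $c,C$ denote positive absolute constants.

**Earlier work.** The classical $\tilde O(\sqrt T)$ bound [7] degrades with the smallest slope of the link. Zimmert [16] showed that this is unavoidable, by an $\Omega(T^{3/5})$ lower bound for $d=2$. His Theorem 3 states the bound $\tilde O(T^{(d+1)/(d+3)})$ for uniform exploration followed by least squares, with a proof that he marks as incomplete. Our lower bounds start from his shifted ReLU link, which also appears in [8, Proposition 6.6].

Later bounds for nonlinear links use other assumptions.

- The $\sqrt T$ bounds of Rajaraman et al. [13] are for a known link with a slope condition.
- Zheng et al. [15] let the slope vanish, but require a polynomial lower bound on increments.
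- Kang et al. [11] give an ETC algorithm for unknown monotone links and i.i.d. arm sets. The accuracy of its direction estimate depends on the average slope. Non-monotone links are treated in [5].

For linear rewards on ellipsoids, Zhang, Hadiji and Combes [14] show that ETC is minimax optimal when the exploration length is set from an estimate of the signal size. Our stopping rule follows that principle. For two arms, the cost of ETC is studied in [9] and the benefit of a second exploration stage in [10]. I know of no earlier sharp analysis of ETC that is uniform over monotone links.

**Caps.** Let $v(t)$ be the normalized area of a spherical cap of angular radius $t$. Then $v'(t)=\sin^{d-2}(t)/Z$, where $Z=\int_0^\pi\sin^{d-2}\in[\frac2{d-1},\pi]$. The inequalities $2s/\pi\le\sin s$ on $[0,\pi/2]$ and $\sin s\le s$, together with concavity of the sine, give

$$v(t)\le\tfrac12t^{d-1},\quad \frac{v(t)}{v'(t)}\ge\frac t{d-1}\quad(0<t<\pi);\qquad v(t)\ge\Big(\frac t\pi\Big)^{d-1},\quad \frac{v(t)}{v'(t)}\le t\quad(0<t\le\tfrac\pi2).\tag{1}$$

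For $\rho\le1$ let $\mathcal N$ be a maximal subset of $\mathbb S$ with pairwise angles at least $\rho$. Every point of $\mathbb S$ is within $\rho$ of $\mathcal N$. Comparing areas gives, for $M\ge2$,

$$|\mathcal N|\le(2\pi/\rho)^{d-1},\qquad |\{a\in\mathcal N:\angle(a,\theta_*)\le M\rho\}|\le(8M)^{d-1}.\tag{2}$$

## 2 Lower bounds without a minimal slope

In this section the noise is i.i.d. standard Gaussian. We first record the benchmark for unrestricted algorithms. It follows routinely from the construction in [16] and discretization [12], and is not claimed as a contribution.

**Proposition 1.** *The minimax expected regret over $\mathcal M$ or $\mathcal M_{\rm Lip}$ is $\Theta(T^{(d+1)/(d+3)})$, with absolute constants, whether or not the link is known.*

*Proof.* MOSS [1] has regret at most $39\sqrt{KT}$ plus the sum of the gaps on $K$ arms with 1-subgaussian rewards [17, Theorem 9.1]. Run it on $\mathcal N$ with $\rho=2\pi T^{-1/(d+3)}$. The discretization costs at most $T\rho^2/2$, and (2) gives the upper bound. If $\rho>1$ the bound is trivial.

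For the lower bound, take $\rho\le1$ and

$$\mu(u)=(u-\cos\rho)_+,\qquad \epsilon=1-\cos\rho\in[\rho^2/3,\rho^2/2].\tag{3}$$

Arms at angle more than $\rho$ from $\theta_*$ have mean $0$ and gap $\epsilon$. Let $\theta_*$ be uniform, and let $P_0$ be the law of the history when all means are zero. Then

$$\mathbb E_{\theta_*}\mathrm{KL}(P_0\|P_{\theta_*})\le T\epsilon^2v(\rho)/2\le T\rho^{d+3}/16.$$

Choose $\rho=T^{-1/(d+3)}$. By Pinsker's inequality, the expected fraction of plays within $\rho$ of $\theta_*$ is at most $v(\rho)+32^{-1/2}\le0.68$. The regret is therefore at least $T\rho^2/10$. □

**Theorem 2.** *For every $d\ge2$ and $T\ge3$ there is a link $\mu\in\mathcal M_{\rm Lip}$ such that every ETC algorithm, even one that knows $\mu$, satisfies*

$$\mathbb E\,\mathrm{Reg}(T)\ge c\,r_d(T)$$

*when $\theta_*$ is uniform on $\mathbb S$. For $d=2$ the link can be taken odd and strictly increasing.*

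**Corollary 2.1.** *The bound stated in [16, Theorem 3] fails for $d=2$, for every ETC algorithm.*

Indeed, that bound with $\delta=1/T$ would give expected regret $\tilde O(T^{3/5})$. An odd link meets the symmetry assumption $\dot\mu(u)=\dot\mu(-u)$ made there.

*Proof of Theorem 2.* Let $\mathcal D_n$ consist of the algorithm's internal randomness and the rewards that $z_1,\dots,z_n$ would produce if exploration never stopped. Every arm actually played is a function of $\mathcal D_T$. On $\{\tau\le n\}$, the committed arm is a function of $\mathcal D_n$. The sequence $(z_t)$ is independent of $\theta_*$.

*Case $d\ge3$.* Use the link (3) with $\rho=\frac18(\log T/T)^{1/(d+3)}$. For the laws of $\mathcal D_T$,

$$I:=\mathbb E_{\theta_*}\mathrm{KL}(P_{\theta_*}\|P_0)\le T\rho^{d+3}/16\le8^{-5}\log T .$$

By (1) and $T/\log T\ge\sqrt T$, we have $\log(1/v(\rho))\ge4\log2+\frac1{10}\log T$.

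Fix $t$ and let $p=\mathbb P(\angle(x_t,\theta_*)\le\rho)$. This event has probability $v(\rho)$ when $\theta_*$ is uniform and the data are drawn independently from $P_0$. Data processing gives the continuum Fano inequality [6]

$$p\log(1/v(\rho))\le I+\log2 .$$

Hence $p\le1/2$ in every round, and the regret is at least $T\rho^2/6$.

*Case $d=2$.* We add a shallow slope to the link. It makes exploration expensive but reveals little about the position of the peak. Put $\rho=\frac14T^{-2/11}$, $n=\lfloor\frac12T^{10/11}\rfloor\ge1$ and

$$\mu(u)=\tfrac12\big[\rho^{3/2}u+(u-\cos\rho)_+-(-u-\cos\rho)_+\big].\tag{4}$$

For $j=0,\dots,7$ let $\theta^j$ be $\theta_*$ rotated by $3\rho j$. Each $\theta^j$ is uniform, and the eight arcs of radius $\rho$ around them are disjoint. For every fixed $z\in\mathbb S$,

$$\mathbb E_{\theta_*}\big(\mu(z^\top\theta^j)-\mu(z^\top\theta_*)\big)^2\le121\rho^5.\tag{5}$$

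To see this, note that the linear term of (4) contributes at most $10.5\rho^{5/2}$ to the $L^2$ distance. The remaining part is bounded by $\rho^2/4$ and supported on a set of measure $2\rho/\pi$, so its $L^2$ norm is at most $\rho^{5/2}/5$.

By (5), the average divergence between the laws of $\mathcal D_n$ under $\theta_*$ and $\theta^j$ is at most $121n\rho^5/2\le1/32$. Their average total variation distance is thus at most $1/8$. For any function $a$ of $\mathcal D_n$, disjointness of the arcs gives

$$\mathbb P(\angle(a,\theta_*)\le\rho)=\frac18\sum_{j}\mathbb E_{\theta_*}P_{\theta^j}\big(\angle(a,\theta^j)\le\rho\big)\le\frac18+\frac18 .$$

Suppose $\mathbb P(\tau\le n)\ge1/2$. With probability at least $1/4$, the algorithm then commits by time $n\le T/2$ to an arm with gap at least $\rho^2/6$. The regret is at least $T\rho^2/48$.

Otherwise $\mathbb P(\tau>n)>1/2$. For $t\le n$ we have $\mathbb P(\angle(z_t,\theta_*)\le\pi/4)=1/4$. So with probability at least $1/4$, the arm $z_t$ is played and has gap at least $\rho^{3/2}/7$. The regret is at least $n\rho^{3/2}/28$.

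Both bounds are of order $T^{7/11}$. □

The link (4) also refutes the unproved inequality in [16, Proposition 6]. At angle $3\rho$ its left side is $O(\rho^5)$ by (5), and its right side is $\Omega(\rho^{17/4})$.

## 3 Link-independent upper bounds for Explore-then-Commit

### 3.1 Setting and algorithm

We use only the assumptions of Section 1. In particular, no symmetry of the link is needed. When the link is unknown, two extensions are immediate:

- A parameter with unknown norm $\|\theta_*\|\le1$ and a link in $\mathcal M_{\rm Lip}$ are covered, because $u\mapsto\mu(\|\theta_*\|u)$ lies in $\mathcal M$.
- A Lipschitz constant $\kappa$ and noise level $\sigma$ are covered by dividing the rewards by $\max\{\kappa,\sigma\}$.

Fix a radius $\rho\le1$ and put $m=v(\rho)$. Define

$$k(t)=\int_t^\pi\frac{\min\{v(s)/m,1\}-v(s)}{v'(s)}\,ds,\qquad V=k(0).$$

The function $k$ is nonincreasing. It is the Green's function of the sphere, averaged over a cap of radius $\rho$. For $a,x\in\mathbb S$ let

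$$q_a(x)=\mathbf 1\{\angle(x,a)\le\rho\},\qquad h_a(x)=k(\angle(x,a))/V\in[0,1].$$

Exploration rounds are taken in pairs, which removes the unknown mean reward. Set $X_j=x_{2j}$, $Y_j=R_{2j}-R_{2j-1}$ and

$$\hat F_n(a)=\frac1{nm}\sum_{j\le n}Y_jq_a(X_j),\qquad \hat S_n(a)=\frac1n\sum_{j\le n}Y_jh_a(X_j).$$

**Algorithm.** Let $B=100T\rho^2$.

1. Play independent uniform arms. Stop after round $2n$ for the first $n\in\{1,2,4,\dots\}$ with $n\max_{a\in\mathcal N}\hat F_n(a)\ge B$. If there is no such $n\le T/2$, explore until the end.
2. Put $g=B/n$ and $\mathcal C=\{a\in\mathcal N:\hat F_n(a)\ge3g/4\}$.
3. Let $\hat a$ maximize $g\hat S_n(a)+\rho^2m\hat F_n(a)$ over $\mathcal C$. Draw one arm uniformly from the cap of radius $\rho$ around $\hat a$, and commit to it.

Step 1 stops when the estimated cost of exploration reaches $B$. Step 3 correlates the rewards with a surrogate link, an idea that goes back to Brillinger [3] for a linear surrogate. We use the Green's function because the curvature of its population score at $\theta_*$ is governed by the average gap, wherever the link happens to drop. The average gap is also the price of one round of exploration.

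### 3.2 Results

**Theorem 3.** *There is an absolute constant $A$ such that the algorithm with $\rho=A\sqrt{r_d(T)/T}$ satisfies*

$$\mathbb E\,\mathrm{Reg}(T)\le C\,r_d(T)$$

*for all $d\ge2$, $T\ge3$, $\mu\in\mathcal M$ and $\theta_*\in\mathbb S$. The algorithm does not use $\mu$.*

The next theorem concerns the algorithm of [16], with least squares taken over the sphere. For $d\ge3$ it gives the conjectured bound.

**Theorem 4.** *Let $\mu\in\mathcal M_{\rm Lip}$ be known, $\delta\in(0,1)$ and $\ell=\log(T/\delta)$. There is a deterministic $n$ such that $n$ rounds of uniform exploration, followed by a commitment to*

$$\hat\theta\in\arg\min_{a\in\mathbb S}\sum_{t\le n}(R_t-\mu(x_t^\top a))^2,$$

*give, with probability at least $1-\delta$,*

$$\mathrm{Reg}(T)\le C\cdot\begin{cases}T^{7/11}\ell^{4/11},&d=2,\\ T^{2/3}\ell^{1/2},&d=3,\\ T^{\frac{d+1}{d+3}}\ell^{\frac2{d+3}},&d\ge4.\end{cases}$$

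**Theorem 5.** *Let $d=2$. Suppose that one further block of exploration, chosen in full when Step 1 ends, is allowed before committing. Then there is an algorithm that does not use $\mu$ and has $\mathbb E\,\mathrm{Reg}(T)\le CT^{3/5}(\log T)^{2/5}$ for all $\mu\in\mathcal M$ and $\theta_*\in\mathbb S$.*

We do not claim that the logarithms are sharp in Theorem 5, or in Theorem 4 for $d\le3$. Each proof gives a bound $CT\rho^2$ for a suitable radius. If that radius exceeds 1 the bound holds for any algorithm, so we assume $\rho\le1$ throughout.

Let $X$ be uniform on $\mathbb S$. We write

$$G=\mathbb E\gamma(X)\le1,\qquad f=G-\gamma,\qquad F(a)=\frac{\mathbb E[fq_a]}m,\qquad S(a)=\mathbb E[fh_a],\qquad \Gamma(a)=G-F(a).$$

Thus $f$ is the centred mean reward, and $\Gamma(a)$ is the average gap on the cap around $a$. The functions $F$, $S$ and $\Gamma$ depend on $a$ only through $\varphi=\angle(a,\theta_*)$, and we also regard them as functions of $\varphi$. Clearly

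$$0\le\Gamma(a)\le(\varphi+\rho)^2/2.\tag{6}$$

**Lemma 6.** *For all $a,b\in\mathbb S$ we have $\mathbb E(h_a-h_b)^2\le\angle(a,b)^2/V$. Moreover $V\le C$ for $d=2$, $V\le C\log(e/\rho)$ for $d=3$, and $V\le C^d\rho^{3-d}$ for $d\ge4$.*

*Proof.* By definition $0\le-k'v'\le1$. Therefore

$$\mathbb E\|\nabla h_a\|^2=V^{-2}\int_0^\pi(k')^2v'\le V^{-2}\int_0^\pi(-k')=1/V .$$

Rotate $a$ to $b$ at unit angular speed in their plane. The rotations preserve the law of $X$ and move every point at speed at most 1. Minkowski's inequality gives the first claim.

By (1), $-k'(s)$ is at most $s/m$ on $(0,\rho]$. It is at most $1/v'(s)\le\pi(\pi/2s)^{d-2}$ on $[\rho,\pi/2]$. It equals $v(\pi-s)/v'(\pi-s)\le\pi-s$ on $[\pi/2,\pi)$. Integrate and use $m\ge(\rho/\pi)^{d-1}$. □

**Lemma 7.** *$F$ is nonincreasing in $\varphi$. If $g>0$, $F(\varphi)\ge g/2$ and $\varphi_0\le\varphi$, then*

$$S(\varphi_0)-S(\varphi)\ge\frac{g(\varphi^2-\varphi_0^2)}{4(d-1)V}.$$

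*Proof.* The first claim is a two-point symmetrization [2]. Let $a\ne b$ with $a^\top\theta_*\ge b^\top\theta_*$, and let $O$ be the reflection that exchanges $a$ and $b$. Then

$$m(F(a)-F(b))=\tfrac12\,\mathbb E\big[(f(X)-f(OX))(q_a(X)-q_b(X))\big].$$

Both factors are nonnegative when $X^\top(a-b)\ge0$ and nonpositive otherwise. So $F(a)\ge F(b)$.

For fixed $x$, the function $a\mapsto k(\angle(x,a))$ is $C^1$, and it is smooth on each side of the boundary of the cap around $x$. The spherical Laplacian acts on radial functions by $k\mapsto(v'k')'/v'$. Here it equals $1-q_a(x)/m$.

Apply the divergence theorem to this function on the cap of radius $t$ around $\theta_*$. Multiply by $f(x)$ and average over $x$. Since $\mathbb Ef=0$, we obtain

$$-V\,S'(t)\,v'(t)=\int_0^tF(s)\,v'(s)\,ds .$$

For $t\le\varphi$ the right side is at least $gv(t)/2$. By (1), $-S'(t)\ge gt/(2(d-1)V)$. Integrate from $\varphi_0$ to $\varphi$. □

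The next lemma combines the two scores. The geometric mean in its last inequality is the source of the exponent $7/11$.

**Lemma 8.** *Let $g>0$ and $\angle(a_0,\theta_*)\le\rho$. Let $a$ satisfy $F(a)\ge g/2$ and $\Gamma(a)>8\rho^2$. Put $\varphi=\angle(a,\theta_*)$ and*

$$\psi=g(h_{a_0}-h_a)+\rho^2(q_{a_0}-q_a),\qquad H=g^2\varphi^2/V+\rho^4m .$$

*Then $\varphi>3\rho$, $\Gamma(a)\le\varphi^2$ and*

$$\mathbb E[f\psi]\ge\frac H{5d},\qquad \mathbb E\psi^2\le4H,\qquad H\ge2g\varphi\rho^2\sqrt{m/V}.$$

*Proof.* By (6), $\varphi>3\rho$, $\Gamma(a)\le\varphi^2$ and $\Gamma(a_0)\le2\rho^2$. Lemma 7 gives

$$\mathbb E[f\psi]\ge\frac{g^2(\varphi^2-\rho^2)}{4(d-1)V}+\rho^2m\big(\Gamma(a)-\Gamma(a_0)\big)\ge\frac{g^2\varphi^2}{5dV}+6\rho^4m .$$

Lemma 6 gives $\mathbb E\psi^2\le2g^2(\varphi+\rho)^2/V+4\rho^4m\le4H$. The last claim is the AM–GM inequality. □

From now on $(X_j,Y_j)$ denotes the sequence obtained if exploration never stops. It agrees with the actual data up to the stopping time.

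**Lemma 9.** *If $\psi$ is a fixed function with $|\lambda|\,\|\psi\|_\infty\le1/3$, then for fixed $n$,*

$$\mathbb E\exp\Big(\lambda\sum_{j\le n}Y_j\psi(X_j)\Big)\le\exp\big(n\lambda\,\mathbb E[f\psi]+8n\lambda^2\,\mathbb E\psi^2\big).$$

*Proof.* We have $Y_j-f(X_j)=\eta_{2j}-\eta_{2j-1}-f(x_{2j-1})$. The function $f$ is centred and takes values in an interval of length 2. So, given $X_j$ and the earlier pairs, this difference is subgaussian with variance proxy 3.

The conditional expectation of $e^{\lambda Y_j\psi(X_j)}$ is therefore at most $e^u$, where $u=\lambda f\psi+\frac32\lambda^2\psi^2$ is evaluated at $X_j$. Since $|u|\le\frac52|\lambda\psi|<1$, we have $e^u\le1+u+u^2\le1+\lambda f\psi+8\lambda^2\psi^2$. Average over $X_j$ and iterate over $j$. □

All bounds now depend on two numbers:

$$\Lambda_1=T\rho^4m,\qquad \Lambda_2=T\rho^5\sqrt{m/V}.$$

**Lemma 10.** *Suppose $|\mathcal N|\le T$ and $\Lambda_1\ge80\log T$. Fix $a_0\in\mathcal N$ within $\rho$ of $\theta_*$. There is an event $\mathcal E$ of probability at least $1-2T^{-3}$ on which the following holds if Step 1 stops at $n$:*

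$$0.99B\le nG\le2.04B,\qquad a_0\in\mathcal C,\qquad F(a)\ge g/2\ \text{ for all }a\in\mathcal C.\tag{7}$$

*Moreover, the expected regret of Step 1 is at most $5B$.*

*Proof.* Let $\mathcal E$ be the event that $n|\hat F_n(a)-F(a)|\le T\rho^2=B/100$ for all $a\in\mathcal N$ and all powers of two $n\le T/2$. Apply Lemma 9 with $\psi=q_a$ and $\lambda=\pm\rho^2/8$. Each of these at most $T^2$ conditions fails with probability at most $2e^{-\Lambda_1/16}\le2T^{-5}$.

By (6), $F(a_0)\ge G-2\rho^2$, and $2n\rho^2\le B/100$. So on $\mathcal E$,

$$nG-0.02B\le n\hat F_n(a_0)\le n\max_{a\in\mathcal N}\hat F_n(a)\le nG+0.01B .$$

Stopping at $n$ thus implies $nG\ge0.99B$, and continuing at $n$ implies $nG<1.02B$. Apply the second fact at $n/2$, or use $G\le1\le B$ if $n=1$. This gives the first part of (7). Next, $n\hat F_n(a_0)\ge0.97B$, so $a_0\in\mathcal C$. Every $a\in\mathcal C$ has $F(a)\ge0.74g$.

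Let $\tau$ be the number of rounds in Step 1. On $\mathcal E$ we have $\tau G\le4.08B$. This also holds if Step 1 never stops, because the last checked $n$ exceeds $T/4$. By Wald's identity, the expected regret of Step 1 is $G\,\mathbb E\tau\le4.08B+2T^{-2}\le5B$. □

**Proposition 11.** *If $|\mathcal N|\le T$, $\Lambda_1\ge80\log T$ and $\Lambda_2\ge160d^3$, then the algorithm has $\mathbb E\,\mathrm{Reg}(T)\le520\,T\rho^2$.*

*Proof.* Given $\hat a$, the committed arm has expected gap $\Gamma(\hat a)$. At most two powers of two $n\le T/2$ satisfy the first part of (7). Fix one of them. Then $g=B/n\le1.02$ is deterministic.

Let $a\in\mathcal N$ satisfy $F(a)\ge g/2$ and $\Gamma(a)>8\rho^2$, and take $\psi$ and $H$ from Lemma 8. If $\mathcal E$ holds, Step 1 stops at $n$ and $\hat a=a$, then $\sum_{j\le n}Y_j\psi(X_j)\le0$, because $a_0\in\mathcal C$. By Lemma 9 with $\lambda=-1/(320d)$, this has probability at most

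$$\exp\Big(-\frac{nH}{3200d^2}\Big)\le\exp\Big(-\frac{\Lambda_2}{16d^2}\cdot\frac\varphi\rho\Big)\le e^{-10d\varphi/\rho}.$$

Here we used $nH\ge2B\varphi\rho^2\sqrt{m/V}=200\Lambda_2\varphi/\rho$.

Group these points into shells $(M-1)\rho<\varphi\le M\rho$ with $M\ge4$. By (2), the contribution of $\mathcal E$ to the expected gap of the committed arm is at most

$$8\rho^2+2\sum_{M\ge4}(8M)^{d-1}M^2\rho^2e^{-10d(M-1)}\le10\rho^2 .$$

The complement of $\mathcal E$ adds at most $4T^{-2}$ to the regret of the commit phase. Adding the bound $5B$ for Step 1 finishes the proof. □

**Proposition 12.** *Let $\mu\in\mathcal M_{\rm Lip}$, and suppose $\min\{\Lambda_1,\Lambda_2\}\ge C_1d^3\ell$ for a large enough absolute constant $C_1$. Then the least squares algorithm with $n=\min\{T,\lceil T\rho^2/G\rceil\}$ has $\mathrm{Reg}(T)\le CT\rho^2$ with probability at least $1-\delta$.*

The number $G$ depends only on $\mu$ and $d$, so this $n$ is known. We take $n=T$ if $G=0$.

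*Proof.* *Exploration.* Since $\gamma\in[0,2]$, we have $\mathbb Ee^{\gamma(X)/2}\le e^G$. So with probability at least $1-\delta/2$, exploration costs at most $2nG+2\log(2/\delta)\le CT\rho^2$. We may now assume $n<T$, so that $nG\ge T\rho^2$.

*Excess risk.* For $a\in\mathbb S$ put

$$u_t=\mu(x_t^\top a)-\mu(x_t^\top\theta_*),\qquad D(a)^2=\mathbb Eu_1^2,\qquad W(a)=\sum_{t\le n}(2u_t\eta_t-u_t^2).$$

Then $W(\hat\theta)\ge0$. As $|u_t|\le2$, we have $\mathbb Ee^{W(a)/4}\le(\mathbb Ee^{-u_1^2/8})^n\le e^{-nD(a)^2/16}$.

Take a Euclidean $(\delta/T)$-net of $\mathbb S$ with at most $(3T/\delta)^d$ points. With probability at least $1-\delta/4$, all its points satisfy $W(a)\le-nD(a)^2/4+Cd\ell$. By Markov's inequality, $\sum_{t\le n}|\eta_t|\le4T/\delta$ with probability at least $1-\delta/4$. On that event, moving $a$ by at most $\delta/T$ changes $W(a)$ and $nD(a)^2$ by at most 12. Hence, on both events,

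$$nD(\hat\theta)^2\le Cd\ell.\tag{8}$$

*From risk to gap.* Let $\Gamma(a)>8\rho^2$, and let $O$ be the reflection that exchanges $a$ and $\theta_*$. If $\psi\circ O=-\psi$, then $\mathbb E[(f-f\circ O)\psi]=2\mathbb E[f\psi]$. The Cauchy–Schwarz inequality gives

$$D(a)^2\ge4(\mathbb E[f\psi])^2/\mathbb E\psi^2 .$$

If $F(a)\ge G/2$, use the function $\psi$ of Lemma 8 with $a_0=\theta_*$ and $g=G$. This yields $nD(a)^2\ge nH/(25d^2)\ge6\Lambda_2/(25d^2)$.

Otherwise $\Gamma(a)>G/2$, and we use $\psi=q_{\theta_*}-q_a$. By (6), $\mathbb E[f\psi]\ge m\Gamma(a)/2$, and $\mathbb E\psi^2\le2m$. This yields $nD(a)^2\ge nm\Gamma(a)^2/2\ge2nmG\rho^2\ge2\Lambda_1$.

For large $C_1$, both bounds exceed the right side of (8). So $\Gamma(\hat\theta)\le8\rho^2$.

Finally, write a uniform point of the cap around $\hat\theta$ as $x=\hat\theta\cos t+e\sin t$, with $e$ a unit vector orthogonal to $\hat\theta$. With probability at least $1/2$ we have $e^\top\theta_*\le0$, and then $x^\top\theta_*\le\hat\theta^\top\theta_*+\rho^2/2$. Since $\mu$ is nondecreasing and 1-Lipschitz, $\Gamma(\hat\theta)\ge\frac12(\gamma(\hat\theta)-\rho^2/2)$. Thus $\gamma(\hat\theta)\le17\rho^2$. □

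It remains to choose the radius. In Theorems 3 and 5 it is at least $AT^{-1/(d+3)}$, so (2) gives $|\mathcal N|\le T$ once $A\ge2\pi$.

### 3.3 The case $d=2$

Here $m=\rho/\pi$ and $V\le C$. Thus $\Lambda_1=T\rho^5/\pi$ and $\Lambda_2\ge cT\rho^{11/2}$.

*Proof of Theorems 3 and 4 for $d=2$.* With $\rho=AT^{-2/11}$ we get $\Lambda_1=A^5T^{1/11}/\pi$ and $\Lambda_2\ge cA^{11/2}$. Proposition 11 applies for large $A$. With $\rho=A(\ell/T)^{2/11}\le1$, both $\Lambda_1$ and $\Lambda_2$ are at least $cA^{11/2}\ell$, and Proposition 12 applies. □

*Proof of Theorem 5.* Let $\rho=A(\log T/T)^{1/5}$, so that Lemma 10 applies. Run Steps 1 and 2, and let $\tilde a$ maximize $\hat S_n$ over $\mathcal C$. Put

$$s=\max\{3\rho,\sqrt{\rho^3/g}\},\qquad \mathcal C'=\{a\in\mathcal C:\angle(a,\tilde a)\le2s\},\qquad N=\lceil T\rho\rceil .$$

For each $a\in\mathcal C'$, play $N$ uniform arms from the cap around $a$, as long as the horizon lasts. Then commit to a uniform arm from the cap with the best average reward.

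*Localization.* Fix one of the at most two values of $n$ allowed by (7). Let $a\in\mathcal N$ have $F(a)\ge g/2$ and $\varphi=\angle(a,\theta_*)>s$. By Lemmas 6 and 7, the function $\psi=h_{a_0}-h_a$ satisfies $\mathbb E[f\psi]\ge g\varphi^2/(5V)$ and $\mathbb E\psi^2\le2\varphi^2/V$. Lemma 9 with $\lambda=-g/160$ gives

$$\mathbb P\big(\hat S_n(a)\ge\hat S_n(a_0)\big)\le\exp\Big(-\frac{ng^2s^2}{1600V}\Big)\le T^{-5}$$

for large $A$, because $ng^2s^2\ge B\rho^3=100A^5\log T$.

So, except with probability $CT^{-3}$, whenever Step 1 stops both (7) and $\angle(\tilde a,\theta_*)\le s$ hold. In that case $a_0\in\mathcal C'$ and $|\mathcal C'|\le5s/\rho$. By (6) and (7), every $a\in\mathcal C'$ has $\Gamma(a)\le\min\{G,6s^2\}\le6\min\{g,s^2\}$.

*Cost of the second block.* Its expected regret is at most $CN(s/\rho)\min\{g,s^2\}$. If $s=3\rho$, this is at most $CT\rho^3$. Otherwise $gs^2=\rho^3$. Using $\min\{g,s^2\}\le g^{3/4}s^{1/2}$, the cost is then at most $CT(gs^2)^{3/4}=CT\rho^{9/4}$.

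*Commitment.* A reward from a uniform arm in the cap around $a$ has mean $\mu(1)-\Gamma(a)$ and variance proxy 2. Since $N\rho^4\ge A^5\log T$, all block averages are within $\rho^2$ of their means, except with probability $CT^{-3}$. The chosen cap then has $\Gamma\le\Gamma(a_0)+2\rho^2\le4\rho^2$.

Together with the bound $5B$ for Step 1, the total expected regret is at most $CT\rho^2$. □

### 3.4 The case $d\ge3$

By (1) and Lemma 6,

$$\Lambda_1\ge\pi^{1-d}\,T\rho^{d+3},\qquad \Lambda_2\ge\begin{cases}c\,T\rho^6/\sqrt{\log(e/\rho)},&d=3,\\ C^{-d}\,T\rho^{d+3},&d\ge4.\end{cases}$$

All radii below are at least $1/T$, so $\log(e/\rho)\le2\log T$.

*Proof of Theorems 3 and 4 for $d\ge3$.* For Theorem 3, the radius $\rho=A(\log T/T)^{1/(d+3)}$ gives $T\rho^{d+3}=A^{d+3}\log T$. Hence

$$\Lambda_1\ge C^{-d}A^{d+3}\log T,\qquad \Lambda_2\ge C^{-d}A^{d+3}.$$

One absolute constant $A$ therefore satisfies the conditions of Proposition 11 in every dimension.

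For Theorem 4, take $\rho=A(\ell^{3/2}/T)^{1/6}$ if $d=3$, and $\rho=A(\ell/T)^{1/(d+3)}$ if $d\ge4$. Then $\min\{\Lambda_1,\Lambda_2\}\ge C^{-d}A^{d+3}\ell\ge C_1d^3\ell$ for a large absolute $A$, and Proposition 12 applies. □

## References

1. J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
2. A. Baernstein and B. A. Taylor. Spherical rearrangements, subharmonic functions, and \*-functions in $n$-space. Duke Math. J. 43, 1976.
3. D. Brillinger. A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*, 1982.
4. T. Cover and J. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006. (Pinsker's and the data processing inequalities.)
5. D. Dey, S. Bhore and A. Ghosh. Optimal regret for single index bandits. arXiv:2605.09454.
6. J. Duchi and M. Wainwright. Distance-based and continuum Fano inequalities with applications to statistical estimation. Preprint, 2013.
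7. S. Filippi, O. Cappé, A. Garivier and C. Szepesvári. Parametric bandits: the generalized linear case. NIPS, 2010.
8. D. Foster, S. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487.
9. A. Garivier, E. Kaufmann and T. Lattimore. On explore-then-commit strategies. arXiv:1605.08988.
10. T. Jin, P. Xu, X. Xiao and Q. Gu. Double explore-then-commit: asymptotic optimality and beyond. arXiv:2002.09174.
11. Y. Kang, M. Liu, B. Yi, J. Lyu, Z. Zhang, D. Zhou and Y. Li. Single index bandits: generalized linear contextual bandits with unknown reward functions. ICLR, 2026. arXiv:2506.12751.
12. R. Kleinberg. Nearly tight bounds for the continuum-armed bandit problem. NIPS, 2004.
13. N. Rajaraman, Y. Han, J. Jiao and K. Ramchandran. Statistical complexity and optimal algorithms for non-linear ridge bandits. arXiv:2302.06025.
14. R. Zhang, H. Hadiji and R. Combes. Linear bandits on ellipsoids: minimax optimal algorithms. arXiv:2502.17175.
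15. T. Zheng, T. Wu, Z.-H. Zhou and K. Liu. Derivative-relaxed generalized linear bandits. arXiv:2612.30368.
16. J. Zimmert. Generalized linear bandits. Manuscript, July 2016.
17. T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
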